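# NON-ASYMPTOTIC FALSE-ALARM BOUNDS WITH THE EXACT WISHART EXPONENT FOR EIGENVALUE BASED DETECTION IN SUB-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-antenna receiver can detect an unknown signal by thresholding the largest eigenvalue of its sample covariance matrix. We bound the false-alarm probability of this test for $M$ antennas and $N$ complex noise snapshots, each of which is a sub-Gaussian vector with variance proxy $\sigma^2$ given the past. For every threshold above $\sigma^2(1+\sqrt{M/N})^2$ and every $\varepsilon\in(0,1)$, the probability is at most $C_\varepsilon e^{-(1-\varepsilon)J}$, where $J$ is the closed-form tail exponent for white Gaussian noise of power $\sigma^2$. When $J=O(N)$, the bound improves to $e^{-J+O(\sqrt J)}$. The constants, which we do not evaluate, do not depend on $M$, $N$, the threshold or the noise law. The exponent is optimal for this noise class, from Tracy–Widom tails to large deviations.

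*Index Terms*— Sensor array, largest eigenvalue, sub-Gaussian vectors, large deviations, Tracy–Widom tail

## 1. INTRODUCTION

A cognitive radio must decide whether a band is occupied, usually without knowing the transmitted waveform. With a calibrated array, the standard test statistic is the largest eigenvalue of the sample covariance matrix (SCM). Its threshold is set by the permitted false-alarm probability $P_{FA}$, so the design depends on the upper tail of this eigenvalue under noise alone.

For Gaussian noise the tail is well understood. Its large deviations are known [2], and so are sharp estimates near the spectral edge [3, 4]. Some of this persists asymptotically for other laws. Guionnet and Husson [5] obtained the Gaussian large deviation rate for independent entries whose sub-Gaussian (SG) variance proxy equals their variance. Chen and Lyu [6] proved a Tracy–Widom limit for independent real snapshots with concentrated quadratic forms. Both results take $M$ proportional to $N$.

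Finite-sample bounds for SG noise are less precise. The bound of Heimann, Leshem, Zehavi and Weiss [1, Theorem 2] rests on Gershgorin's theorem, and needs $N$ of order $M^2$ at a fixed threshold. Covering arguments [7] need only $N$ of order $M$, but lose constant factors in the threshold and in the exponent. The closest result is that of Webb and Lynch-Davies [8], for independent isotropic real vectors with proxy $\sigma^2$. They bound the top singular value of the data matrix by $\sqrt N+\sigma\sqrt M+O_\sigma(1)$ with a Gaussian tail, and for $\sigma=1$ they recover the Davidson–Szarek inequality [9]. That inequality does not have the correct exponent even for Gaussian noise, and near the edge it is off by an unbounded factor.

The main contribution of this paper is a finite-sample bound with the correct exponent. It holds for complex SG noise, for all $M$ and $N$, and for all thresholds above the edge of Gaussian noise with the same proxy. The noise need not be isotropic or independent across antennas, and it need only be conditionally SG in time.

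The proof develops the barrier method of [10–12], which is also used in [8]. We randomize the barrier by a rank-one Gaussian perturbation, a smoothing device from [13]. The two-parameter form of the exponent comes from an identity of Rains for last-passage percolation, as used in [3]. The new steps are two one-snapshot inequalities that keep the Gaussian growth rate for every SG law, and an induction that makes their accumulated error independent of the dimensions.

Section 2 describes the model. Section 3 states and proves the bounds, and Section 4 compares their exponent with earlier ones. Section 5 concludes.

## 2. PROBLEM FORMULATION

Under the noise-only hypothesis the receiver observes $x_1,\dots,x_N\in\mathbb C^M$. Put $S_0=0$ and $S_n=\sum_{i\le n}x_ix_i^H$. The SCM is $S_N/N$, and for a threshold $\delta$,

$$P_{FA}=\mathbb P\{\lambda_1(S_N/N)>\delta\},$$

where $\lambda_1$ denotes the largest eigenvalue. Our only assumption on the noise is that

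$$\mathbb E\left[e^{2\,\mathrm{Re}\,a^Hx_n}\,\middle|\,x_1,\dots,x_{n-1}\right]\le e^{\sigma^2\|a\|^2}\qquad\text{for all }a\in\mathbb C^M,\ n\le N. \tag{1}$$

Independent $\mathcal{CN}(0,\sigma^2I)$ snapshots satisfy (1) with equality. Independent circularly symmetric $\sigma^2$-SG entries, as used in [1], also satisfy (1).

Let $t=N\delta/\sigma^2$ and $t_\pm=(\sqrt N\pm\sqrt M)^2$, and suppose that $t>t_+$. The equation

$$\frac M\xi+\frac N{1-\xi}=t \tag{2}$$

then has two roots $0<z<w<1$. The *Wishart exponent* is

$$J=(w-z)t-M\log\frac wz-N\log\frac{1-z}{1-w}=\int_{t_+}^t\frac{\sqrt{(u-t_+)(u-t_-)}}{u}\,du. \tag{3}$$

The two expressions agree because both vanish at $t_+$ and have derivative $w-z$ in $t$.

## 3. NEW PERFORMANCE BOUNDS

**Theorem 1 (Wishart-exponent $P_{FA}$ upper bound).** *Let $M,N\ge1$, let the noise satisfy (1), and let $\delta>\sigma^2(1+\sqrt{M/N})^2$.*

*(a) If $J\le\Lambda N$, then, with $C_\Lambda$ depending only on $\Lambda$,*

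$$P_{FA}\le\exp\left(-J+C_\Lambda\sqrt J\right).$$

*(b) For every $\varepsilon\in(0,1)$, with no restriction on $J$ and with $C_\varepsilon$ depending only on $\varepsilon$,*

$$P_{FA}\le C_\varepsilon\, e^{-(1-\varepsilon)J}.$$

**Theorem 2 (Optimality of the exponent).** *Let $P^*$ be the supremum of $P_{FA}$ over all noise laws satisfying (1), and put $\bar\delta=\delta/\sigma^2$. As $N\to\infty$, we have $-\log P^*=(1+o(1))J$ in each of the following regimes:*

1. *$M=o(N)$ and $\bar\delta>1$ is fixed. Here $J\sim N(\bar\delta-1-\log\bar\delta)$.*
2. *$M/N\to\gamma\in(0,\infty)$ and $\bar\delta>(1+\sqrt\gamma)^2$ is fixed.*
3. *$M/N\to\gamma\in(0,\infty)$ and $t=t_++s\,(MN)^{-1/6}t_+^{2/3}$ with $1\ll s\ll N^{2/3}$. Here $J\sim\frac43s^{3/2}$.*

*Remark 1.* At a fixed $\bar\delta>1$, Theorem 1 gives exponential decay in $N$ whenever $N/M$ stays above a constant larger than $(\sqrt{\bar\delta}-1)^{-2}$. For smaller ratios the threshold lies below the spectral edge of Gaussian noise.

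*Remark 2.* Neither bound has a factor that grows with $M$ or $N$. Hence $P_{FA}\to0$ whenever $J\to\infty$, however slowly.

**Notation.** Rescale so that $\sigma=1$, and set

$$\Delta=\frac1{1-z},\qquad \ell=1-w,\qquad K=\frac{1-z}{1-w},\qquad R=\frac wz,$$

$$\eta=1-\frac1K,\qquad \tau=1-\frac1{KR},\qquad \nu=M\frac{(1-z)^2}{z^2},\qquad h=\log K-1+\frac1K.$$

From (2),

$$zw=M/t,\qquad (1-z)(1-w)=N/t,\qquad N=\nu(1-\tau),\qquad \eta=w\tau. \tag{4}$$

Conversely, any $z\in(0,1)$ and integer $1\le N<\nu$ define a value of $t$ for which $z$ is the smaller root of (2). We will prove a bound along the entire line

$$u_n=M/z+n\Delta,\qquad u_N=t.$$

**Proposition 1 (Line crossing).** *For each $K_0\ge4$ there is a constant $C_*$ such that (1), with $\sigma=1$, and $K\le K_0$ imply*

$$\mathbb P\{\lambda_1(S_n)\ge u_n\text{ for some }n\le N\}\le\exp\left(-J+C_*\sqrt J\right).$$

Until this is proved we assume $K\le K_0$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $K_0$.

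By (2), $(w-z)t=M(R-1)+N(1-1/K)=M(1-1/R)+N(K-1)$. With $\psi(x)=\sinh x-x$, this gives

$$J=M(R-1-\log R)-Nh=M\psi(\log R)+N\psi(\log K). \tag{5}$$

Now $\psi(x)\asymp\sinh^2(x/2)\min(x,1)$ for $x>0$. Also, (4) gives $4M\sinh^2(\frac12\log R)=4N\sinh^2(\frac12\log K)=NK\eta^2$. Therefore

$$h\asymp\eta^2,\qquad J\asymp Nh\tau\asymp Nw^2\tau^3. \tag{6}$$

The concave function $\log(1+K\lambda)-\lambda$ attains its maximum $h$ at $\lambda=\eta$. Its second derivative is at most $-1/9$ on $[0,2]$, so

$$\log(1+K\lambda)-\lambda\le h-c\min\{1,(\lambda-\eta)^2\}\qquad(\lambda\ge0). \tag{7}$$

We need four lemmas. In all of them, $x$ satisfies $\mathbb Ee^{2\mathrm{Re}\,a^Hx}\le e^{\|a\|^2}$ for all $a$, and $g\sim\mathcal{CN}(0,I)$ is independent of $x$. The first is the standard linearization used in [14].

**Lemma 1 (Quadratic forms).** *Let $B\succeq0$. Then $\mathbb Ex^HBx\le\operatorname{tr}B$. If $\|B\|<1$, then $\mathbb Ee^{x^HBx}\le\det(I-B)^{-1}$. If $\|B\|\le1/2$, then $\mathbb Ee^{x^HBx-\operatorname{tr}B}\le e^{\|B\|_F^2}$.*

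*Proof.* Write $e^{x^HBx}=\mathbb E_ge^{2\mathrm{Re}\,g^HB^{1/2}x}$ and integrate over $x$ first. This gives the determinant bound. Scaling $B$ to zero gives the mean bound. The last claim follows from $-\log(1-u)\le u+u^2$ on $[0,1/2]$. ∎

For $S\succeq0$ define the randomized barrier

$$F(S,u)=\mathbb P_g\{\lambda_1(S+gg^H/w)\ge u\}.$$

It equals $1$ if $\lambda_1(S)\ge u$. Otherwise it equals $\mathbb P\{g^H(uI-S)^{-1}g\ge w\}$.

**Lemma 2 (A small barrier controls the resolvent).** *Suppose that $F(S,u)\le e^{-Y}$ with $Y\ge2$, and let $A_0=(uI-S)^{-1}$. Then $\vartheta=w-\operatorname{tr}A_0$ is positive and $\|A_0\|_F\le6\vartheta/\sqrt Y$.*

*Proof.* The variable $X=g^HA_0g-\operatorname{tr}A_0$ is a centered sum of independent exponentials. Its density and its tail are therefore log-concave, and $\mathbb P\{X\ge0\}\ge1/e$ by Grünbaum's inequality [15]. Since $\mathbb P\{X\ge\vartheta\}\le e^{-Y}$, we get $\vartheta>0$ and

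$$\mathbb P\{X\ge r\}\le e^{-(Y-1)r/\vartheta}\le e^{-2sr}\quad(r\ge\vartheta),\qquad s=\frac Y{4\vartheta}.$$

Integrating the tail gives $\mathbb Ee^{sX}\le e^{Y/4}+1\le e^Y$. All cumulants of $X$ are nonnegative, so $\mathbb Ee^{sX}\ge\exp(s^2\|A_0\|_F^2/2)$. Hence $\|A_0\|_F^2\le32\vartheta^2/Y$. ∎

**Lemma 3 (One snapshot, randomized barrier).** *There is a constant $Y_*\ge2$ such that, if $S\succeq0$, $u+\Delta\le t$, $Y\ge Y_*$ and $F(S,u)\le e^{-Y}$, then*

$$\mathbb E\,F(S+xx^H,u+\Delta)\le e^{h+Ch/\sqrt Y}F(S,u).$$

*Proof.* Take $A_0,\vartheta$ from Lemma 2, and put

$$A=((u+\Delta)I-S)^{-1},\qquad a=\|A\|,\qquad b=\|A_0\|_F.$$

Then $A_0=A(I-\Delta A)^{-1}$, $\Delta<1/a$ and $a\le\|A\|_F\le b$. Since $\operatorname{tr}A_0\ge\operatorname{tr}A\ge M/t=zw$, we have $\vartheta\le1-z=K\ell$. For large $Y_*$, Lemma 2 then gives $b\le\ell$.

*Step 1: conditioning.* Almost every $g$ has a unique representation

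$$g=(I-rA)^{1/2}\xi,\qquad r<1/a,\qquad \xi^HA\xi=w.$$

Indeed, $r$ is the solution of $g^HA(I-rA)^{-1}g=w$, which says that $\lambda_1(S+gg^H/w)=u+\Delta-r$. Let $v=A\xi/\|A\xi\|$, and let $\mu_1,\dots,\mu_{M-1}$ be the eigenvalues of the compression of $A$ to $v^\perp$. By Cramer's rule,

$$p(r):=\det(I-rA)\,v^H(I-rA)^{-1}v=\prod_j(1-r\mu_j).$$

The vector $v$ is the unit normal to the ellipsoid at $\xi$. Hence the real Jacobian of $(r,\xi)\mapsto g$, relative to $dr$ times surface measure, is $\frac12\|A\xi\|p(r)$. Also $\|g\|^2=\|\xi\|^2-rw$. Given $\xi$, the density of $r$ is therefore proportional to

$$\rho(r)=e^{wr}p(r),\qquad r<1/a.$$

This is a form of the known eigenvalue density for a rank-one Gaussian update [16].

Fix $\xi$ and let $G=\sum_j\mu_j$. Interlacing gives $\operatorname{tr}A-a\le G\le\operatorname{tr}A$, and also $(\log\rho)''\ge-b^2$ on $(-\infty,\Delta]$. In particular $D=1-G$ satisfies $\ell<D\le(K+2)\ell$.

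Put $\Phi(r)=\int_{-\infty}^r\rho$ and $\kappa=1/\Phi(0)$. Since $\rho(0)=1$, the number $\kappa$ is the mean of $(\log\rho)'$ under the density $\kappa\rho$ on $(-\infty,0]$. Concavity of $\log\rho$ and Jensen's inequality give

$$\kappa\ge w-G\ge\vartheta,\qquad \Phi(\Delta)=\int_{-\infty}^0\rho(r+\Delta)\,dr\ge\Phi(0)e^{\kappa\Delta-b^2\Delta^2/2}. \tag{8}$$

For $r>0$, the Sherman–Morrison formula gives $(A^{-1}-gg^H/w)^{-1}=B_r/r$, where

$$B_r=rA+(I-rA)^{1/2}vv^H(I-rA)^{1/2}\preceq I.$$

So for $r>0$, adding $xx^H$ raises the top eigenvalue to at least $u+\Delta$ exactly when $x^HB_rx\ge r$. It therefore suffices to prove, for every $\xi$, that

$$\frac{\Phi(0)+\mathcal I}{\Phi(\Delta)}\le e^{h+Ch/\sqrt Y},\qquad \mathcal I=\int_0^{1/a}\rho(r)\,\mathbb P\{x^HB_rx\ge r\}\,dr. \tag{9}$$

*Step 2: the integral.* We claim that

$$\mathcal I\le(1+Cb/\ell)/\ell. \tag{10}$$

Let $\omega=1-\ell/(2D)\le1-c$. Split the integral at $T=c_1/b$, with a small constant $c_1$ chosen below.

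The matrix determinant lemma gives $\det(I-\omega B_r)=(1-\omega)p(\omega r)$. Concavity of $\log p$ gives $p(r)/p(\omega r)\le e^{-(1-\omega)Gr}$. By Lemma 1 and Markov's inequality, the integrand in (9) is thus at most

$$(1-\omega)^{-1}e^{(w-\omega)r-(1-\omega)Gr}=(1-\omega)^{-1}e^{-\ell r/2}.$$

The range $r>T$ contributes at most $C\ell^{-1}e^{-c_1\ell/(2b)}\le Cb/\ell^2$.

For the remaining range, write $\sqrt{1-s}=1-\sum_{j\ge1}\beta_js^j$, where $\beta_j>0$ and $\sum\beta_j=1$. Set

$$y=|v^Hx|^2,\qquad W=\sum_j\beta_j|v^H(A/a)^jx|^2.$$

For $0\le ra\le1$,

$$|v^H(I-rA)^{1/2}x|^2\le(\sqrt y+ra\sqrt W)^2\le y+ra(y+2W).$$

The matrix of the nonnegative quadratic form $Q=x^HAx+a(y+2W)$ has trace at most $G+4b$ and Frobenius norm at most $4b$. By Lemma 1, $Z=(Q-G)_+$ satisfies $\mathbb Ee^{Z/(8b)}\le4$.

The event $x^HB_rx\ge r$ implies $rD\le y+rZ$. Let $r_1$ be the largest $r\in[0,T]$ satisfying the latter inequality, so that $r_1\le y/D+r_1Z/\ell$. Since $\rho(r)\le e^{(D-\ell)r}$, the range $r\le T$ contributes at most

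$$\mathbb E\int_0^{y/D}e^{(D-\ell)r}dr+\frac1\ell\,\mathbb E\left[Zr_1e^{(D-\ell)r_1}\right].$$

Lemma 1 gives $\mathbb Ee^{(1-\ell/D)y}\le D/\ell$, so the first term is at most $1/\ell$. For the second term,

$$r_1e^{(D-\ell)r_1}\le\frac2\ell e^{\omega Dr_1}\le\frac2\ell e^{\omega y+TZ}.$$

Because $\omega\le1-c$, the variable $e^{\omega y}$ has a bounded moment of some fixed order larger than $1$. For small $c_1$, the variable $Ze^{TZ}$ has norm at most $Cb$ for the conjugate exponent. Hölder's inequality bounds the second term by $Cb/\ell^2$, which proves (10).

*Step 3: optimization.* Let $\lambda=\kappa\Delta$, so that $\kappa/\ell=K\lambda$. Since $\vartheta\Delta\le\min(1,\lambda)$, Lemma 2 gives $b\Delta\le b/\ell\le C\min(1,\lambda)/\sqrt Y$. By (8) and (10), the logarithm of the ratio in (9) is at most

$$\log(1+K\lambda)-\lambda+C\min(1,\lambda)^2/\sqrt Y.$$

Now $\min(1,\lambda)^2\le2\eta^2+2\min\{1,(\lambda-\eta)^2\}$. For large $Y_*$, (7) absorbs the second of these terms. As $\eta^2\asymp h$, we obtain (9). ∎

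Summed over all $N$ snapshots, the error in Lemma 3 is of order $\sqrt{J/\tau}$. This is too large near the edge, where $\tau$ is small. The next lemma gives a smaller error while the spectrum is still far from the line.

**Lemma 4 (One snapshot, determinant ratio).** *Let $B\succ0$, $0<s\le1/(2\|B\|)$ and $B'=B(I-sB)^{-1}$. Suppose that*

$$\operatorname{tr}B'\le w,\qquad\|B\|\le\alpha\ell,\qquad\|B\|_F^2\le\alpha\ell^2,\qquad\alpha\le2^{-10}.$$

*Put $q=x^HBx$, $q'=x^HB'x$ and $d=\operatorname{tr}(B'-B)$. There is an event $\mathcal E$ on which $q'<1$, such that*

$$\mathbb P(\mathcal E^c)\le e^{-1/(64\alpha)},\qquad \mathbb E\left[\frac{1-q}{1-q'};\mathcal E\right]\le1+(1+C\alpha)\frac d\ell.$$

*Proof.* Let $Z=(q'-\operatorname{tr}B')/\ell$, $y=(q'-q)/d$ and $\mathcal E=\{Z\le1/2\}$. Set

$$\chi=\|B'\|_F^2/\ell^2\le4\|B\|_F^2/\ell^2\le4\alpha,\qquad \zeta=\|B'-B\|/d\le1.$$

Since $sB^2\preceq B'-B\preceq2sB^2$, we have $\zeta\le2\|B\|^2/\|B\|_F^2$, and so $\zeta\chi\le8\alpha^2$. Lemma 1 and Markov's inequality for $e^{Z/(16\alpha)}$ give the bound on $\mathbb P(\mathcal E^c)$.

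On $\mathcal E$ we have $1-q'\ge\ell(1-Z)>0$. It therefore suffices to show that $\mathbb E[y/(1-Z);\mathcal E]\le1+C\alpha$.

Lemma 1 gives $\mathbb Ey\le1$ and $\mathbb Ey^2\le1+C\zeta$. For the latter, use $y^2\le e^{2(y-1)}$ if $\zeta\le1/4$, and $\mathbb Ee^{y/2}\le e^{3/4}$ otherwise.

For $0<p\le1/4$ and $Z\le1/2$,

$$(1-Z)^{-1}\le1-p+pe^{Z/p}.$$

For $Z\ge0$ this follows from $Z/(1-Z)\le Z+2Z^2$. For $Z<0$ it follows from $1-e^{-u}\le2u/(2+u)$ with $u=|Z|/p$.

Choose $p=\min\{1/4,4\sqrt{\chi/\zeta}\}$. Then $p\ge4\sqrt\chi$, so Lemma 1 gives $\mathbb Ee^{2Z/p}\le1+C\chi/p^2$. Consequently

$$\mathbb E\left[\frac y{1-Z};\mathcal E\right]\le1-p+\frac p2\,\mathbb E\left[y^2+e^{2Z/p}\right]\le1+C\left(\sqrt{\zeta\chi}+\chi\right)\le1+C\alpha.$$

This proves the lemma. ∎

*Proof of Proposition 1.* We use strong induction on $N$, simultaneously for all admissible $z$. A large constant $L$ is fixed first and $C_*$ afterwards. The constants $c,C$ depend on neither. We may assume $J\ge C_*^2\ge1$, since otherwise the claim is trivial. Put

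$$k_*=J/h\asymp N\tau,\qquad k_n=N-n+k_*,\qquad F_n=F(S_n,u_n).$$

When $\lambda_1(S_n)<u_n$, let $A_n=(u_nI-S_n)^{-1}$. Chernoff's inequality gives

$$F_n\le e^{-f_n(s)},\qquad f_n(s)=sw+\log\det(I-sA_n),\qquad0\le s<1/\|A_n\|. \tag{11}$$

By (4) and (5),

$$f_0(\bar s)=J+Nh=hk_0\qquad\text{for }\ \bar s=M/z-M/w=NK\eta\Delta. \tag{12}$$

*Step 1: crossing after a given time $m$.* Let $y_n=Y_*+(N-n)h$. Consider the process

$$F_n\exp\Big(-\sum_{i=m}^{n-1}\big(h+Ch/\sqrt{y_i}\big)\Big),\qquad m\le n\le N,$$

stopped when $F_n$ first exceeds $e^{-y_n}$. By Lemma 3 it is a nonnegative supermartingale. A crossing of the line makes $F_n=1$, and so forces a stop. Since $\sum_{i=m}^{N-1}h/\sqrt{y_i}\le2\sqrt{(N-m)h}$, optional stopping yields

$$\mathbb P\{\text{crossing in }[m,N]\mid x_1,\dots,x_m\}\le CF_m\,e^{(N-m)h+C\sqrt{(N-m)h}}. \tag{13}$$

If $\tau\ge1/(2L)$, take $m=0$. Then $Nh\le CLJ$ by (6), and (11)–(13) prove the proposition.

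From now on let $\tau<1/(2L)$. Then $K,R\le2$, $\nu\asymp N$ and $k_n\asymp\nu-n$. For large $C_*$, (6) also gives $k_*\ge2$ and $\nu\tau\ge4$.

*Step 2: a gap at early times.* For each $j\ge0$ such that $\tau_j=2^jL\tau\le1/2$, define $z_j$ and $N_j$ by

$$\frac{1-z_j}{z_j}=\Big(1-\frac{\tau_j}4\Big)\frac{1-z}z,\qquad N_j=\lfloor\nu(1-\tau_j)\rfloor.$$

Then $1\le\nu/4\le N_j<N$. For the pair $(z_j,N_j)$, the parameter corresponding to $\tau$ is

$$1-\frac{N_j}{\nu(1-\tau_j/4)^2}\in[\tau_j/2,\ 3/4],$$

so the parameter corresponding to $K$ is at most $4$. Since $z_j>z\ge w/2$, (6) shows that the exponent of this pair satisfies $J_j\ge c(2^jL)^3J\ge2^{j+2}J$, for large $L$.

In particular $C_*\le\sqrt{J_j}/2$. By the induction hypothesis, the line $u_n^{(j)}$ belonging to $z_j$ is crossed by time $N_j$ with probability at most $e^{-J_j/2}$. These probabilities sum to at most $e^{-J}$. For $n\le N_j$,

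$$u_n-u_n^{(j)}=\frac{z\nu\Delta\tau_j}4\Big(1-\frac n{\nu(1-\tau_j/4)}\Big)\ge\frac3{16}z\nu\Delta\tau_j^2.$$

Set $m=N_0$, so that $k_m\asymp Lk_*$. Given $n\le m$, take the largest admissible $j$ with $\tau_j\le1-n/\nu$. Then $n\le N_j$ and $\tau_j\ge(1-n/\nu)/4$. Since $z/N\asymp\eta/k_*$, there is a constant $c_2>0$, independent of $L$ and $C_*$, such that the events

$$\mathcal G_n=\{u_i-\lambda_1(S_i)\ge c_2\Delta\eta k_i^2/k_*\ \text{ for all }i\le n\}$$

satisfy

$$\mathbb P(\mathcal G_m^c)\le e^{-J}. \tag{14}$$

*Step 3: evolution up to time $m$.* Define

$$s_n=6\eta\Delta\big(k_n+\sqrt{k_nk_*}\big),\qquad \alpha_n=\frac{C_2k_*}{\eta k_n^2},$$

where $C_2$ is chosen as follows. On $\mathcal G_n$, with $n<m$, let $B=(u_{n+1}I-S_n)^{-1}$. Its eigenvalues are at least $1/t$. If $\operatorname{tr}B\le w$, then (4) gives

$$\|B\|_F^2\le2\|B\|\Big(\operatorname{tr}B-\frac Mt\Big)+\frac M{t^2}\le2\|B\|(1-z)+\frac{(1-z)^2}N.$$

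Moreover $1/N\le Ck_*/(\eta k_n^2)$, because $k_n\le CN$ and $k_*/\eta\ge cN$. We can therefore fix $C_2$, independently of $L$, so that $\|B\|\le\alpha_n\ell$ and, whenever $\operatorname{tr}B\le w$, also $\|B\|_F^2\le\alpha_n\ell^2$.

For $n\le m$, on $\mathcal G_n$,

$$s_n\|A_n\|\le C/L,\qquad \alpha_n/\eta\le C/(L^2J),\qquad hk_n\alpha_n\le C/L. \tag{15}$$

We fix $L$ so large that $k_m\ge k_*$ and the three quantities in (15) are as small as required below.

On $\mathcal G_n$ let $Y_n=\max_{0\le s\le s_n}f_n(s)\ge0$ and $V_n=e^{hk_n-Y_n}$. Off $\mathcal G_n$ let $V_n=0$. Since $\bar s\le s_0$, (12) gives $V_0\le1$. We claim that

$$\mathbb EV_{n+1}\le\Big(1+\frac{Ck_*}{k_n^2}\Big)\mathbb EV_n+\frac{Ck_*}{k_n^2}\qquad(n<m). \tag{16}$$

Condition on a history in $\mathcal G_n$, and write $\mathbb E_n$ for the conditional expectation. Let $s^*$ attain $Y_n$. If $s^*=0$, then $Y_n=0$ and $V_{n+1}\le V_n$, so assume $s^*>0$. Put $s=\min(s^*,s_{n+1})$.

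The function $\Gamma(u)=\operatorname{tr}(uI-S_n)^{-1}$ is convex and decreasing above the spectrum. Concavity of $f_n$ gives $f_n'(s)=w-\Gamma(u_n-s)\ge0$. Hence Lemma 4 applies to $B$ and $s$, with

$$d=\Gamma(u_{n+1}-s)-\Gamma(u_{n+1})\le\Gamma(u_n-s)-\Gamma(u_n).$$

Integrating $\Gamma(u-s)-\Gamma(u)\ge d$ over $[u_n,u_{n+1}]$ gives $sw+\log\det(I-sB)\ge f_n(s)+\Delta d$. On $\mathcal E$, the determinant lemma then gives

$$e^{-f_{n+1}(s)}\le e^{-f_n(s)-\Delta d}\,\frac{1-q}{1-q'}.$$

Off $\mathcal E$ we use $Y_{n+1}\ge0$. With $K'=(1+C\alpha_n)K\le1+3\eta$, we obtain

$$\mathbb E_n\left[e^{-Y_{n+1}};\mathcal G_{n+1}\right]\le e^{-f_n(s)-\Delta d}(1+K'\Delta d)+e^{-1/(64\alpha_n)}. \tag{17}$$

Suppose first that $s=s^*$. The maximum of $\log(1+K'\lambda)-\lambda$ is $\log K'-1+1/K'\le h+C\alpha_n\eta$. The first term on the right of (17) is therefore at most $e^{h-Y_n+C\alpha_n\eta}$.

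Suppose instead that $s=s_{n+1}<s^*$, and put $\beta=(s_n-s)/s$. Concavity of $f_n$ and convexity of $\Gamma$ give

$$Y_n\le f_n(s)+\beta sf_n'(s),\qquad s\big(f_n'(s)+d/2\big)\le f_n(s)\le Y_n.$$

Since $\beta s\ge6\eta\Delta$, the same term of (17) is at most

$$e^{-f_n(s)+3\eta\Delta d}\le e^{-(1-\beta)Y_n}.$$

Write $k=k_{n+1}$ and $\iota=\sqrt{k_*/k}\le1$. The definition of $s_n$ gives

$$\frac1\beta\ge\frac{k(1+\iota)}{1+\iota/2}\ge k+\frac13\sqrt{kk_*}\ge2.$$

For $\beta\le1/2$ and every real $Y$,

$$e^{-(1-\beta)Y}\le e^{h-Y}+\beta e^{h-h/\beta}.$$

This is immediate for $Y\le h/\beta$. For $Y=h/\beta+r$ with $r>0$, it follows from $e^{-r}(e^{\beta r}-1)\le\beta re^{-r/2}\le\beta$.

Multiplying (17) by $e^{hk}$, we find in both cases that

$$\mathbb E_nV_{n+1}\le e^{C\alpha_n\eta}V_n+\frac{e^h}k\,e^{-(J/3)\sqrt{k/k_*}}+e^{hk-1/(64\alpha_n)}.$$

The middle term is at most $Ck_*/k_n^2$, as $J\ge1$. By (15), the last term is at most $e^{-1/(128\alpha_n)}\le C\alpha_n^2\le C\alpha_n\eta$. Since $\alpha_n\eta=C_2k_*/k_n^2$, this proves (16).

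*Step 4: conclusion.* We have $\sum_{n<m}k_*/k_n^2\le k_*/k_m\le1$, so (16) gives $\mathbb EV_m\le C$. By (11),

$$\mathbb E[F_m;\mathcal G_m]\le Ce^{-hk_m}=Ce^{-J-(N-m)h}.$$

On $\mathcal G_m$ there is no crossing up to time $m$. Also $(N-m)h\le hk_m\le CLJ$. By (13) and (14), the crossing probability is at most $e^{-J}+Ce^{-J+C\sqrt{LJ}}$. Neither $C$ nor $L$ depends on $C_*$, so a sufficiently large $C_*$ closes the induction. ∎

*Proof of Theorem 1.* By (5), $J\ge N\psi(\log K)$. Hence $K\le C_3(1+J/N)$ for an absolute constant $C_3\ge1$, and (a) follows from Proposition 1.

For (b), choose $\Lambda$ so large that $\int_0^{2/\Lambda}\log(C_3(1+1/x))\,dx\le\varepsilon/2$. If $J\le\Lambda N$, apply (a).

Otherwise append zero snapshots until there are $N'=\lceil J/\Lambda\rceil\le2J/\Lambda$ snapshots in all. This preserves (1) and leaves the sum of outer products unchanged. For real $n\ge N$, let $J(n)$ and $K(n)$ be the parameters belonging to $(M,n,t)$, with $J(n)=0$ when $t\le(\sqrt M+\sqrt n)^2$. Wherever $J(n)>0$, (2) and (3) give $J'(n)=-\log K(n)$, and $K(n)\le C_3(1+J/n)$. Integrating,

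$$(1-\varepsilon/2)J\le J(N')\le J\le\Lambda N'.$$

Part (a), applied to the extended sequence with the same $t$, gives $P_{FA}\le\exp(-(1-\varepsilon/2)J+C_\Lambda\sqrt J)$. In both cases (b) follows from $C_\Lambda\sqrt J\le\varepsilon J/2+C_\Lambda^2/(2\varepsilon)$. ∎

*Proof of Theorem 2.* The asymptotics of $J$ follow from the integral in (3). In every regime $J\to\infty$, so Theorem 1(b) gives $-\log P^*\ge(1-o(1))J$. For the reverse inequality, take white Gaussian noise of power $\sigma^2$.

In regime 1, $\lambda_1(S_N)/\sigma^2$ is at least the first diagonal entry of $S_N/\sigma^2$, which is a sum of $N$ independent unit exponentials. Cramér's theorem gives the rate $\bar\delta-1-\log\bar\delta$ for this sum.

In regime 2, the large deviation theorem for complex Wishart matrices [2, 5] states that, with $\gamma_\pm=(1\pm\sqrt\gamma)^2$,

$$-\frac1N\log P_{FA}\to\int_{\gamma_+}^{\bar\delta}\frac{\sqrt{(u-\gamma_+)(u-\gamma_-)}}u\,du.$$

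This integral is the limit of $J/N$.

In regime 3, [4, Theorem 1.3(ii)] with $\beta=2$ gives $P_{FA}\ge\exp(-(\frac43+o(1))s^{3/2})$. ∎

## 4. COMPARISON RESULTS

The comparisons in this section evaluate formulas and involve no simulation.

Since $\log(1-\theta-\frac{M-1}2\theta^2)\le-\theta-\frac M2\theta^2$, the negative logarithm of the bound in [1, Theorem 2] is at most

$$E_{\rm G}=\frac{N(\bar\delta-1)^2}{2M}-\log(M\,16^{M-1}).$$

For fixed $M$ and large $N$, Theorem 1 gives the rate $\bar\delta-1-\log\bar\delta$ per snapshot. As $\bar\delta\downarrow1$, this is larger by a factor of $M$.

In the complex normalization, the Davidson–Szarek exponent is $E_{\rm DS}=(\sqrt t-\sqrt{t_+})^2$. Its real counterpart is the exponent obtained in [8] for $\sigma=1$. We have $J>E_{\rm DS}$ for all $t>t_+$, because

$$\frac{dJ}{dt}\ge1-\frac{t_+}t>1-\sqrt{\frac{t_+}t}=\frac{dE_{\rm DS}}{dt}.$$

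In regime 3 of Theorem 2, $E_{\rm DS}$ is of order $s^2N^{-1/3}$. It tends to zero for $s\ll N^{1/6}$, whereas $J\sim\frac43s^{3/2}$ tends to infinity.

The table lists the three exponents at $t=2000$. The last column omits the correction $C_\Lambda\sqrt J$, so it is not a certified numerical bound.

| $M$ | $N$ | $(z,w)$ | $E_{\rm G}$ | $E_{\rm DS}$ | $J$ |
|---|---|---|---|---|---|
| 4 | 1584 | (0.01, 0.2) | 4.0 | 8.5 | 30.5 |
| 64 | 1224 | (0.1, 0.32) | negative | 3.0 | 22.5 |
| 480 | 480 | (0.4, 0.6) | negative | 0.8 | 10.8 |

The earlier bounds keep two advantages. Those of [1] and [8] have explicit constants, and may be numerically better when $J$ is moderate. Also, when the variance is known to be smaller than the proxy, [8] uses isotropy to reach thresholds below $\sigma^2(1+\sqrt{M/N})^2$, where Theorem 1 makes no claim.

## 5. CONCLUSION

For complex, conditionally SG noise and thresholds above the Gaussian edge, the false-alarm probability of the largest eigenvalue detector decays at least at the Wishart rate, to leading order and uniformly in the array size and sample size. In the three regimes of Theorem 2, white Gaussian noise is therefore least favourable in the exponent among all laws with the same variance proxy. We have not obtained practical values for the constants, nor determined whether the $\sqrt J$ correction is necessary.
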